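# Brackets: A Bisection Approach to Reordering-Free Load-Balanced Switching without Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Load-balanced switches scale well because their ports need not coordinate, and for the same reason they reorder packets. Known remedies wait for frames or stripes to fill, exchange feedback, or resequence at the outputs. We propose "Brackets," an $N\times N$ load-balanced switch ($N$ a power of 2) that does none of these. Its only control information is a header that travels forward from the inputs. For every arrival sequence it keeps packets in order, and it is rate stable whenever the flows have admissible long-run rates.

We bound its delay for independent arrivals with arbitrary time-varying rates, a class that includes every leaky-bucket sequence fixed in advance. Suppose the load is a constant $1-\varepsilon<1$ and the burst allowance is $O(N)$ packets. With $O(\log^2N)$-bit headers, each packet has delay $O(N\log N)$ with high probability. With $O(\log^2N\log\log N)$-bit headers sized for that load, each packet has expected delay $O(N)$, which is the optimal order for this fabric. In the latter case we also prove that, with probability $1-o(1)$ at any given time, a given intermediate queue is at most one frame behind the same queue in a switch that ignores packet order.

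## 1 Introduction

The load-balanced switch of Chang et al. [2, 3] connects $N$ inputs to $N$ intermediate ports, and these to $N$ outputs, through two fabrics that follow fixed round-robin patterns. It needs no scheduler, and under Bernoulli traffic at a fixed load its average delay is $O(N)$. However, packets of the same *flow* (input–output pair) meet different queues at different intermediate ports, and so leave out of order.

The Sprinklers switch of Ding, Xu, Dai, Song and Lin [1] prevents reordering without feedback and without output buffers. It sends each flow in stripes over a dyadic interval of ports whose size depends on the flow's rate. The aim of that work is to keep both the simplicity and the performance of the baseline switch, but three gaps remain:

- Stripes take about $N^2$ slots to fill.
- Rates must be known or measured, and old stripes must be cleared before a size is changed.
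- At high loads, stability is guaranteed only with high probability.

This paper asks whether a switch in which information only flows forward can keep packets in order at the baseline's $O(N)$ delay, without knowing the traffic matrix. We show that it can.

### 1.1 Our approach

Each flow is spread over all $N$ ports in round-robin order, starting from a random port. One pass over ports $1,\dots,N$ is a *stripe*. Packets do not wait for their stripe to fill.

Departure times are determined by bisection. Port $N$ schedules its packets by itself. Port $N/2$ schedules each of its packets between the flow's two neighboring packets at port $N$. Ports $N/4$ and $3N/4$ then fit their packets between the times already chosen, and so on. Every departure is thus *bracketed* by two others.

A port depends on at most $\log_2N$ other ports. If the inputs tell it what they have sent to those ports, it can compute their decisions itself.

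### 1.2 Contributions of the paper

- First, we give a feedback-free switch, with no resequencing buffer, padding or speedup, whose ordering and 100% throughput guarantees hold for every outcome of its random choices (Theorem 1).
- Second, we bound the delay for independent arrivals at a fixed load below 1 with burst allowance $O(N)$. It is $O(N\log N)$ with high probability (Theorem 2), and with longer headers it is $O(N)$ in expectation for every packet (Theorem 3). To our knowledge, earlier guarantees at an arbitrary fixed load, for switches that do not resequence, were quadratic or worse without feedback and $O(N\log N)$ on average with feedback.
- Third, we show that with the longer headers, keeping order at the intermediate stage costs essentially one frame (Theorem 4). For Bernoulli traffic at load $1-\varepsilon$, this gives a long-run expected backlog of $O(N^2\varepsilon^{-1}\log^2(1/\varepsilon))$ (Theorem 5). The baseline's backlog under uniform traffic has order $N^2/\varepsilon$.

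### 1.3 Outline of the paper

Sec. 2 reviews earlier designs. Sec. 3 describes the switch and proves that it keeps order. Sec. 4 analyzes throughput and per-packet delay. Sec. 5 compares the switch with one that ignores order, and Sec. 6 concludes.

## 2 Existing Load-Balanced Switch Solutions

### 2.1 Hashing-Based

Hashing each application flow to one intermediate port keeps it in order but can overload that port [4]. Yang, Lin and Xu [11] restore stability by adding mechanisms that diffuse the excess load.

### 2.2 Aggregation-Based

Uniform Frame Spreading [4] and Padded Frames [5] send $N$ packets at a time, real or fake, and their delay guarantees are at least quadratic. Full Frames First [15] coordinates the intermediate ports through shared frame information. Sprinklers [1] is the closest work to ours. We take from it the use of randomization, of dyadic structure, and of priority for longer stripes.

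### 2.3 Resequencing-Based

The multi-stage buffering switch [3], Full Ordered Frames First [4], Byte-Focal [9] and the switch of [10] allow reordering and repair it at the outputs. Per-flow round-robin spreading comes from this line of work. Our input rule is a frame-by-frame relative of the longest-queue-first rule in [9].

### 2.4 Matching- and Feedback-Based

The Concurrent Matching Switch [6] computes matchings at the intermediate ports and returns grants to the inputs. Its frame-aggregated version [7] has $O(N\log N)$ average delay under Bernoulli traffic at a fixed load. It inherits its delay from a crossbar scheduler, and the recent bounds for such schedulers in [13] still contain a factor $\log N$. The switches of [8, 12] report intermediate queue occupancies back to the inputs.

## 3 Our scheme

### 3.1 Intuition Behind the Brackets Approach

If a stripe's packet at port $N$ has arrived, then so has its packet at port $N/2$. Port $N$ serves at most one stripe per frame, so it imposes at most one deadline per frame on port $N/2$. That deadline can always be met. If the packet in question has already left, the slot is available for another packet, so no capacity is reserved. The same reasoning applies at every level of the bisection.

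A port may still idle while its packets wait for their predecessors. To make this rare, we let ports prefer packets that have many successors behind them. The inputs supply rough successor counts as *hints*. Hints affect delay but never order.

### 3.2 Operations of the Brackets Switch

Let $N=2^n$ with $n\ge1$. From now on, "port" means intermediate port. We use the fabrics of [1]. In slot $\tau$, input $i$ is connected to port $((i+\tau)\bmod N)+1$, and port $\ell$ is connected to output $((\ell-\tau)\bmod N)+1$. A connection carries at most one packet. A connection of the first fabric also carries a header, whether or not it carries a packet. Outputs emit packets as they receive them.

The time that a packet from $i$ to $j$ spends at a port is congruent to $i-j+2$ modulo $N$. Under uniform traffic, therefore, every policy has average delay at least $(N-1)/2$.

Every input and every output visits the ports in increasing cyclic order. We use this to measure time in frames $t=1,2,\dots$.

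- Packets reaching an input in slots $[(t-1)N,tN)$ are said to *arrive in frame $t$*.
- Frame $t$ of an input is its pass over ports $1,\dots,N$ that begins in $[tN,(t+1)N)$.
- Frame $t$ of an output is its pass that begins in $[(t+1)N,(t+2)N)$.

A port thus hears from all inputs in frame $t$ before it meets any output in frame $t$. The *wait* $w$ of a packet is its departure frame minus its arrival frame. Its delay is less than $(w+4)N$ slots.

Input $i$ draws an offset $o_{ij}$ for each output $j$, independently and uniformly from $\{0,\dots,N-1\}$. The $k$th packet of flow $(i,j)$ is assigned to the port congruent to $o_{ij}+k$ modulo $N$. It belongs to stripe number $\lceil(o_{ij}+k)/N\rceil$ of the flow.

### 3.3 Scheduling at Input Ports

An input keeps one virtual output queue (VOQ) per flow. At the start of each frame it ranks all its queued packets by the number of packets behind them in their VOQ. Larger numbers rank higher, and ties go to the lower output index. It then sends to each port the highest-ranked packet assigned to that port, if there is one. Each input–port queue is therefore work-conserving.

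**Lemma 1.** *No packet is sent in an earlier frame than its predecessor in the flow. Adding a common constant modulo $N$ to the offsets of an input does not change the frame in which any packet is sent.*

*Proof.* Suppose $p$ is sent to port $y$ while its immediate predecessor $p'$ stays queued. Then a packet $q'$ that outranks $p'$ is sent to port $y-1$ (cyclically). Since $p'$ has a packet behind it, so does $q'$. Let $q$ be the packet immediately behind $q'$; it is assigned to port $y$. The counts of $q$ and $p$ are one less than those of $q'$ and $p'$. Hence $q$ outranks $p$, a contradiction.

The second claim holds because the rule depends on the offsets only through which packets share a port. ∎

### 3.4 Scheduling at Intermediate Ports

Outputs are scheduled separately, so fix an output $j$. For a stripe $S$ destined to $j$, let $a(S,y)$ and $d(S,y)$ be the frames in which its packet at port $y$ arrives there and departs. Either is $\infty$ if the event never happens. The first stripe of a flow has no packets at ports $y\le o_{ij}$, and for these we set $a=d=0$.

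We also regard port $N$ as "port 0" of the next stripe. If $S'$ precedes $S$ in its flow, put
$$a(S,0)=a(S',N),\qquad d(S,0)=d(S',N).$$
For a first stripe both values are 0. By Lemma 1, $a(S,y)$ is nondecreasing in $y\in\{0,\dots,N\}$.

Let $\operatorname{low}(y)$ be the largest power of 2 dividing $y$. As in a Fenwick tree [14], define
$$y^-=y-\operatorname{low}(y)\quad(1\le y\le N),\qquad y^+=y+\operatorname{low}(y)\quad(1\le y<N).$$

In frame $t$, we say that $S$

- *has reached* $y$ if $a(S,y)\le t$;
- is *waiting* at $y$ if $a(S,y)\le t\le d(S,y)$;
- is *eligible* at $y\ge1$ if it is waiting at $y$ and $d(S,y^-)\le t$, where the inequality must be strict when $y^-=0$.

The decisions of frame $t$ are defined in decreasing order of $\operatorname{low}(y)$.

> **Bracket policy at port $y$.**
>
> 1. If $y<N$, and in this frame port $y^+$ serves a stripe that is waiting at $y$, serve that stripe.
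> 2. Otherwise, if some stripe is eligible at $y$, serve an eligible stripe whose packet at $y$ has the largest hint.

Ties are broken by a fixed deterministic rule that depends only on events at $y$, $y^-$ and $y^+$.

Hints have two integer parameters, $W\ge0$ and $b\ge1$. The *successors* of a packet in frame $t$ are the later packets of its flow that have left the input by frame $t$. If the packet left the input in one of the frames $(t-W,t]$, its hint is its number of successors, capped at $N$ and rounded down to $b$ significant binary digits. Otherwise its hint is 0. Setting $W=0$ turns hints off.

**Lemma 2.** *The packets of every flow leave the switch in order. Port $N$ is work-conserving for every output.*

*Proof.* We show by downward induction on $k$ that $d(S,\cdot)$ is nondecreasing along the multiples of $2^k$ in $[0,N]$. For $k=n$, this follows from eligibility at port $N$.

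Let $\operatorname{low}(y)=2^k<N$. Then $y^-$ and $y^+$ are consecutive multiples of $2^{k+1}$, so $d(S,y^-)\le d(S,y^+)$.

If $S$ is a first stripe that starts after $y$, then $d(S,y^-)=d(S,y)=0$ and we are done. Otherwise, since $a(S,y)\le a(S,y^+)\le d(S,y^+)$, Rule 1 ensures $d(S,y)\le d(S,y^+)$. If $y$ serves $S$ by Rule 1, then $d(S,y)=d(S,y^+)\ge d(S,y^-)$. If it does so by Rule 2, eligibility gives $d(S,y)\ge d(S,y^-)$. This completes the induction.

The same argument along $y=N,N/2,\dots,1$, using the strict inequality in the definition of eligibility, shows that port 1 serves $S$ only after frame $d(S,0)$. The output visits the ports in increasing order within a frame, so order is kept both within and between stripes.

Finally, if a flow has stripes waiting at port $N$, the earliest of them is eligible. ∎

### 3.5 Implementation without Feedback

For a port $\ell$, let
$$P(\ell)=\{N\}\cup\{y<N:\ y^-<\ell<y^+\}.$$
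For example, $P(3)=\{8,4,2,3\}$ when $N=8$. The set $P(\ell)$ contains $\ell$. It contains at most one port for each value of $\operatorname{low}$, so $|P(\ell)|\le n+1$.

It is also closed under $y\mapsto y^\pm$ when 0 is identified with $N$. Indeed, if $x=y^\pm\notin\{0,N\}$, then $\operatorname{low}(x)\ge2\operatorname{low}(y)$, and so $(x^-,x^+)\supseteq(y^-,y^+)$.

The header from input $i$ to port $\ell$ in frame $t$ gives, for each $y\in P(\ell)$:

- whether $i$ sends a packet to $y$ in this frame, its output, and whether it lies in a first stripe;
- the current hints of the packets that $i$ sent to $y$ in the frames $(t-W,t]$.

The input knows all of this at the start of the frame. The first part takes at most $(n+1)(n+2)$ bits, which is 132 bits for $N=1024$. The second takes $O(nW(b+\log n))$ bits.

By counting, port $\ell$ learns the stripe number of every packet sent to a port of $P(\ell)$. It also recognizes the missing packets of first stripes when it needs to. If $S$ has reached $y$ and no packet of $S$ has been announced for $y^-\ge1$, then by Lemma 1 there is none. Since $P(\ell)$ is closed, port $\ell$ can compute the decisions of all ports in $P(\ell)$, including its own.

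Port $\ell$ stores $O(N^2\log N)$ counters, and a record for each packet waiting at a port of $P(\ell)$. With linked lists of eligible stripes, it performs $O((W+1)\log N)$ operations per slot, averaged over a frame.

An input can compute its schedule in $O(N)$ operations per frame by one sweep around the ports, starting at the port of its highest-ranked packet. By Lemma 1, the winner at each port is either the head of a VOQ or the packet behind the previous winner. Spreading these computations over a frame adds $O(N)$ slots of delay, which we ignore.

## 4 Stability and delay analysis

### 4.1 Formal statement of the results

**Theorem 1.** *For every arrival sequence, all offsets, and all $W$ and $b$, Brackets never reorders a flow. If every flow has a long-run arrival rate, and these rates sum to at most one packet per slot at each input and each output, then the backlog after $t$ frames is $o(t)$.*

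*Proof.* Order is Lemma 2. A work-conserving queue with unit service rate and cumulative arrivals $\alpha t+o(t)$, where $\alpha\le1$, has length $o(t)$. Every port is assigned a $1/N$ share of every flow, up to one packet. So the input–port queues have length $o(t)$, and flows cross the first fabric at their arrival rates.

For the same reason, the queues at port $N$ have length $o(t)$. The packets of a flow that are at the intermediate stage are consecutive. If $q$ of them are at port $N$, there are fewer than $(q+1)N$ in all. ∎

**Definition 1.** Let $0<\varepsilon\le1/2$ and $\sigma\ge1$. Traffic is *$(\varepsilon,\sigma)$-admissible* if the following hold.

1. Each input receives at most one packet per slot. The outcomes (no packet, or a destination) for different input–slot pairs are independent of one another and of the offsets. Their distributions may all differ.
2. For each input and each output, the expected number of its packets arriving in any $L$ consecutive frames is at most $N((1-\varepsilon)L+\sigma)$.

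This class contains Bernoulli traffic with any rate matrix of load at most $1-\varepsilon$. It also contains every fixed arrival sequence that obeys the leaky-bucket constraint in item 2.

A *given packet* is specified by an input, a slot and an output. Statements about it are conditional on its arrival. The conditioned traffic is $(\varepsilon,2\sigma)$-admissible, so this conditioning affects only constants.

Below, $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants, which may change from line to line. Put
$$T_0=\frac{\ln(1/\varepsilon)}{\varepsilon^3}+\frac{\sigma}{\varepsilon^2},\qquad T_1=T_0+\frac{\ln N}{\varepsilon^3}.$$

**Theorem 2.** *Under $(\varepsilon,\sigma)$-admissible traffic, for any $W\ge0$ and $b$, the wait of any given packet satisfies*
$$\mathbb P(w>u)\le e^{-c\varepsilon^3u}\qquad\text{for all }u\ge CT_1.$$

**Theorem 3.** *Let $W\ge C\varepsilon^{-3}\ln(N/\varepsilon)$ and $b\ge5\log_2W$. Under $(\varepsilon,\sigma)$-admissible traffic, the wait of any given packet satisfies $\mathbb E\,w\le CT_0$.*

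The quantity $T_0$ does not depend on $N$. For fixed $\varepsilon$ and $\sigma$, Theorem 3 therefore gives an expected delay of $O(N)$ slots with headers of $O(\log^2N\log\log N)$ bits. To choose $W$, the switch needs only a lower bound on $\varepsilon$. Theorem 2 requires no knowledge of the traffic.

We will often absorb prefactors by decreasing $c$. A bound $e^{-c\varepsilon^3L}$ absorbs fixed powers of $1/\varepsilon$ and $L$ when $L\ge CT_0$. It also absorbs fixed powers of $N$ when $L\ge CT_1$.

### 4.2 Proof of Theorem 2

We first show that a long wait forces a long chain of busy periods at different ports. We then show that random offsets make such chains unlikely.

#### 4.2.1 Chains of Busy Periods

Fix the output $j$. Port 0 *serves* $S$ in frame $s\ge1$ if $d(S,0)=s$, and we call every stripe waiting at port 0 *eligible* there. Each port $0,\dots,N$ serves at most one stripe per frame. By the policy and Lemma 2, it serves one whenever some stripe is eligible.

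Let $X_z(s,t]$ be the number of stripes with $s<a(S,z)\le t$. For $x\le z$, define
$$Q_{x,z}(s)=\#\{S:\ a(S,z)\le s<d(S,x)\}.$$
Then $Q_{x,z}(0)=0$, and $Q_y:=Q_{y,y}$ is the queue length at port $y$. Call port $x$ *$z$-busy* in a frame if it serves a stripe that has reached $z$. From the definitions,
$$Q_{x,z}(s)\le Q_{x,z}(s-1)+X_z(s-1,s]-\mathbf 1\{x\text{ is }z\text{-busy in frame }s\}.\tag{1}$$

Fix a port $y\ge1$ and a frame $t$. Let $x_0=y$ and $x_{r+1}=x_r^-$, stopping at $x_m=0$. Then $m\le n$, and the differences $x_r-x_{r+1}$ are distinct powers of 2. We use two choices of *targets* $z_0,\dots,z_m$:

- the *plain chain* has $z_r=x_r$;
- the *focused chain* has $z_r=y$ for all $r$.

In either case, let $s_0=t$. For $r=0,\dots,m$, let $s_{r+1}$ be the last frame $s\le s_r$ in which $x_r$ is not $z_r$-busy, or 0 if there is none.

The chain is *valid* if, for every $r$ with $s_{r+1}\ge1$, no stripe that has reached $z_r$ is eligible at $x_r$ in frame $s_{r+1}$. The plain chain is always valid, because in that chain $x_r$ is idle in frame $s_{r+1}$. Write $\Lambda(y,t)=t-s_{m+1}$ for the length of the plain chain.

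**Lemma 3.** *For a valid chain,*
$$Q_y(t)\le1+\sum_{r=0}^mX_{z_r}(s_{r+1},s_r]-(t-s_{m+1}).\tag{2}$$
*Moreover, every stripe counted in $Q_y(t)$ satisfies $a(S,y)>s_{m+1}$.*

*Proof.* Summing (1) over the frames $(s_{r+1},s_r]$ gives
$$Q_{x_r,z_r}(s_r)\le Q_{x_r,z_r}(s_{r+1})+X_{z_r}(s_{r+1},s_r]-(s_r-s_{r+1}).$$
A stripe counted in $Q_{x_r,z_r}(s_{r+1})$ is waiting at $x_r$ in frame $s_{r+1}$ and has reached $z_r$. By validity, it is not eligible. For $r=m$ this is impossible, so $Q_{0,z_m}(s_{m+1})=0$.

For $r<m$, it means that either $d(S,x_{r+1})>s_{r+1}$, or $r=m-1$ and $S$ is the one stripe that port 0 serves in that frame. Since $z_{r+1}\le z_r$,
$$Q_{x_r,z_r}(s_{r+1})\le Q_{x_{r+1},z_{r+1}}(s_{r+1})+\mathbf 1\{r=m-1\}.$$
Adding these inequalities proves (2).

Now suppose $S$ is counted in $Q_y(t)$, so that $a(S,y)\ge1$, and suppose $a(S,y)\le s_{m+1}$. We have $d(S,x_0)\ge s_0$. Whenever $d(S,x_r)\ge s_r$, the stripe is waiting at $x_r$ in frame $s_{r+1}$ and has reached $z_r$, so it is not eligible. For $r<m$ this gives $d(S,x_{r+1})\ge s_{r+1}$. For $r=m$ it is a contradiction. ∎

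#### 4.2.2 Exploiting the Dyadic Structure

A flow can contribute to every term of the sum in (2), even if it sends fewer than $N$ packets. The next lemma shows that this is rare. Its constant does not depend on $m$.

**Lemma 4.** *Let $0\le z_m\le\dots\le z_0\le N$ be integers whose nonzero consecutive differences are distinct powers of 2. Split $K$ consecutive packets of a flow into fixed consecutive groups, possibly empty, labeled $m,m-1,\dots,0$ in order. Let $Y$ count the packets that are assigned to port $z_r$ (modulo $N$), where $r$ is the label of their group. If the offset is uniform and $\mu=K/N$, then*
$$\mathbb E\,e^{\lambda Y}\le\exp\big((\lambda+C_0\lambda^2)\mu\big)\qquad(0\le\lambda\le1/2),$$
*where $C_0\ge1$ is an absolute constant.*

*Proof.* Clearly $\mathbb EY=\mu$. Let $o$ be the offset, and let the packets have numbers $k_0+1,\dots,k_0+K$.

Consider a walk on the integers that starts at $v=o+k_0-z_m$. It steps up by 1 for each packet, and it jumps down by $z_{r-1}-z_r$ between groups $r$ and $r-1$. Then $Y$ is the number of up-steps that land on a multiple of $N$. The jumps have total size at most $N$.

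A jump from $v'$ to $v'-g$ *crosses* the integers in $(v'-g,v']$. It crosses at most one multiple of $N$, and does so with probability $g/N$. Let $J$ count the jumps of size at most $K$ that cross a multiple of $N$. If $J\ge k$, then among the jumps of size at most $K$, one that is not among the $k-1$ largest crosses a multiple. The sizes are distinct powers of 2, so
$$\mathbb P(J\ge k)\le2^{2-k}\mu\qquad(k\ge1).$$

All up-steps land in $(v-N,v+K]$, which contains at most $\mu+2$ multiples of $N$. Between two successive landings on the same multiple, some jump crosses that multiple. This jump has size at most $K$, because the walk climbs back. Hence $Y\le\mu+2+J$. The walk also lands by an up-step on every integer in $(v,v+K-N]$, so $Y\ge\mu-2$.

Thus $Z=Y-\mu$ satisfies $|Z|\le2+J$. Also $\mathbb E|Z|\le2\mu$. Treating $J=0$ separately, and using $e^{1/2}<2$, we get
$$\mathbb E\big[Z^2e^{|Z|/2}\big]\le2e\,\mathbb E|Z|+\sum_{k\ge1}(2+k)^2e^{1+k/2}2^{2-k}\mu\le C\mu.$$
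The lemma follows from $e^{\lambda Z}\le1+\lambda Z+\lambda^2Z^2e^{\lambda|Z|}/2$. ∎

Suppose now that several flows with independent uniform offsets have at most $(1-\varepsilon/4)NL$ packets in their groups altogether. The Chernoff bound with $\lambda=\varepsilon/(8C_0)$ gives
$$\mathbb P\Big(\sum Y\ge L-1\Big)\le2e^{-c\varepsilon^2L}.\tag{3}$$
If all the $z_r$ are equal, (3) remains true when one flow has a fixed offset, since that flow then has $Y\le\mu+1$.

#### 4.2.3 Traffic Leaving the First Stage

Let $w_1$ be the number of frames that a packet waits at its input. Call an interval of $L$ frames *overloaded* if more than $(1-\varepsilon/4)NL$ packets for output $j$ cross the first fabric during it.

**Lemma 5.** *Under $(\varepsilon,\sigma)$-admissible traffic:*

*(a) A given packet has $\mathbb P(w_1>u)\le e^{-c\varepsilon^2u}$ for $u\ge C\varepsilon T_0$.*

*(b) A fixed interval of $L\ge CT_0$ frames is overloaded with probability at most $e^{-c\varepsilon^3L}$.*

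*Proof.* (a) We may take $u$ to be an integer. Let the packet arrive in frame $t_0$. Its input–port queue is work-conserving. So if $w_1>u$, then for some $L>u$ at least $L$ packets joined that queue in the $L$ frames ending with $t_0+u$.

Fix such an $L$, and note that $\sigma\le\varepsilon L/8$. The number of arrivals at the input in these frames is a sum of independent indicators. It exceeds $(1-\varepsilon/4)NL$ with probability at most $e^{-c\varepsilon^2L}$. When it does not, condition on the arrivals and on the offset of the packet's own flow, and apply (3). Summing over $L>u$ gives $C\varepsilon^{-2}e^{-c\varepsilon^2u}$. The prefactor is absorbed because $\varepsilon^2u\ge C\ln(1/\varepsilon)$.

(b) Let the interval be $(t-L,t]$, and put $u=\lfloor\varepsilon L/4\rfloor$. A packet that crosses during the interval is of one of two kinds. Either it arrived in $(t-L-u,t]$, or it arrived in frame $t-L-v$ for some $v\ge u$ and has $w_1>v$.

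The number of packets for $j$ arriving in $(t-L-u,t]$ has mean at most $(1-5\varepsilon/8)NL$. It exceeds $(1-\varepsilon/2)NL$ with probability at most $e^{-c\varepsilon^2L}$.

By (a), the number of packets of the second kind has mean at most $2\sigma N\sum_{v\ge u}e^{-c\varepsilon^2v}$. By Markov's inequality, it exceeds $\varepsilon NL/4\ge2\sigma N$ with probability at most $C\varepsilon^{-2}e^{-c\varepsilon^3L}$. ∎

To use (3) at the second stage, we need the crossing times to be independent of the offsets involved. Let $\mathcal F$ be generated by all arrivals and all differences $o_{ij'}-o_{ij}\bmod N$. By Lemma 1, the frames in which packets cross the first fabric are $\mathcal F$-measurable. Given $\mathcal F$, the offsets $o_{1j},\dots,o_{Nj}$ are still independent and uniform.

**Lemma 6.** *Under $(\varepsilon,\sigma)$-admissible traffic, $\mathbb P(\Lambda(y,t)\ge L)\le e^{-c\varepsilon^3L}$ for all $y$, all $t$ and all $L\ge CT_1$.*

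*Proof.* If $\Lambda(y,t)=L$, then the sum in (2) is at least $L-1$. The number of possible sequences $s_1\ge\dots\ge s_m$ in $[t-L,t]$ is at most
$$\binom{L+n}{n}\le\gamma^{-n}(1+\gamma)^{L+n}\le(2/\gamma)^ne^{\gamma L}\qquad(0<\gamma\le1).$$
Condition on $\mathcal F$. Unless $(t-L,t]$ is overloaded, (3) applies to each fixed sequence.

Take $\gamma=c\varepsilon^2/2$, with the constant $c$ of (3). Then $n\ln(2/\gamma)\le c\varepsilon^2L/4$, because $L\ge C\varepsilon^{-3}\ln N$. The union bound over sequences is therefore at most $2e^{-c\varepsilon^2L/4}$. Add the probability in Lemma 5(b), and sum over all lengths that are at least $L$. ∎

We can now finish the proof of Theorem 2. Let the given packet arrive in frame $t_0$, and put $t=t_0+u$ with $u$ an integer. If $w>u$ and $w_1\le u/2$, then its stripe is counted in $Q_y(t)$, where $y$ is its port. Lemma 3 then gives $\Lambda(y,t)>u/2$. The theorem follows from Lemmas 5(a) and 6 and a union bound over $y$. ∎

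### 4.3 Proof of Theorem 3

The factor $\log N$ in Theorem 2 pays for the choice of $s_1,\dots,s_m$ and of the port. For the focused chain, the sum in (2) is just $X_y(s_{m+1},t]$, so the intermediate times do not matter. We show that hints make this chain valid.

To avoid the union bound over ports, we *pin* a given packet for output $j$, that is, we condition on the port to which it is assigned. This event has probability $1/N$ and is independent of $\mathcal F$. Given $\mathcal F$, it fixes one of $o_{1j},\dots,o_{Nj}$ and leaves the others independent and uniform.

**Lemma 7.** *Let the traffic be $(\varepsilon,\sigma)$-admissible, and let $W\ge CT_1$ and $b\ge5\log_2W$. For every $y$ and $t$, the focused chain is valid with probability at least $1-3W^{-2}$. This remains true when one given packet is pinned.*

*Proof.* Let $E$ be the event that, for some frame $s\in[t-W,t]$, either $(s-W,s]$ is overloaded or $\Lambda(x,s)\ge W$ for some port $x$. By Lemmas 5 and 6,
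$$\mathbb P(E)\le(W+1)(N+1)e^{-c\varepsilon^3W}\le\frac1{NW^2}.$$
So $E$ has probability at most $W^{-2}$ even after pinning.

Outside $E$, two things hold.

- By Lemma 3, every packet for $j$ that is waiting at a port in a frame $s\in(t-W,t]$ left its input in $(s-W,s]$. Its hint is therefore its capped and rounded successor count.
- All times of the focused chain lie in $(t-W,t]$. Indeed, an idle port is not $y$-busy, so by induction on $r$ each time $s_r$ of the focused chain is at least the corresponding time of the plain chain.

Suppose $E$ does not occur and the focused chain is invalid. Then in some frame $s\in(t-W,t]$, some port $x=x_r$ is not $y$-busy, although a stripe that has reached $y$ is eligible there. Necessarily $x<y$.

A stripe has reached $y$ exactly when its packet at $x$ has at least $y-x$ successors. (For $x=0$, this packet is the last one of the preceding stripe.) So port $x$ has a candidate for Rule 2 with at least $y-x$ successors. If $x=0$, the candidate is the oldest waiting packet of the same flow at port $N$.

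The port did not use Rule 1. For $x=0$ that rule does not apply. For $x>0$ we have $x^+>y$, so using it would make the port $y$-busy. Hence the port used Rule 2, and chose a packet with fewer than $y-x$ successors.

Let $g$ be $y-x$ rounded down to $b$ digits. The candidate has hint at least $g$ and the chosen packet has hint at most $g$, so both hints equal $g$. In particular $g<y-x\le N$. Both successor counts lie in the set $I$ of integers that round to $g$. Since $N$ is a power of 2, $I\subseteq[g,N)$. Since $I$ has more than one element, $|I|\le2^{1-b}g$.

The successor counts of two packets of one flow at the same port differ by at least $N$. So the two packets belong to different flows, and at least one of these flows is not pinned. That flow sent more than $g$ packets in $(s-W,s]$, and the last of them went to a port in $x+I$ (modulo $N$).

Fix $r$ and $s$, and condition on $\mathcal F$. Let $K_i$ be the number of packets that flow $(i,j)$ sent in $(s-W,s]$. An unpinned flow has the property just described with probability at most
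$$\mathbf 1\{K_i>g\}\,\frac{|I|}{N}\le2^{1-b}\frac{K_i}{N}.$$
When $(s-W,s]$ is not overloaded, these bounds sum to at most $2^{1-b}W$. There are at most $n\le W$ choices of $r$ and $W$ choices of $s$. The total is at most $2^{1-b}W^3\le2W^{-2}$. ∎

We now prove Theorem 3. If $\sigma\ge\varepsilon^{-1}\ln N$, then $T_1\le2T_0$ and Theorem 2 suffices. Otherwise $T_1\le2\varepsilon^{-3}\ln(N/\varepsilon)$, so $W\ge CT_1$ and Lemma 7 applies.

Let the given packet arrive in frame $t_0$, and pin it to port $y$. Let $u\ge CT_0$ be an integer and put $t=t_0+u$. Suppose that $w>u$, that $w_1\le u/2$, and that the focused chain for $(y,t)$ is valid. Then $Q_y(t)\ge1$, and Lemma 3 yields an $L>u/2$ with $X_y(t-L,t]\ge L$.

Pinning does not change the probabilities of the $\mathcal F$-measurable events in Lemma 5. Using that lemma, Lemma 7, and (3) with one fixed offset, we obtain
$$\mathbb P(w>u)\le e^{-c\varepsilon^2u}+\frac3{W^2}+\sum_{L>u/2}\big(e^{-c\varepsilon^3L}+2e^{-c\varepsilon^2L}\big)\le\frac3{W^2}+e^{-c\varepsilon^3u}.$$
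This holds for each $y$, and hence also without pinning.

In $\mathbb Ew=\sum_{u\ge0}\mathbb P(w>u)$, use the bound 1 for $u<CT_0$, the last display for $CT_0\le u<W$, and Theorem 2 for $u\ge W$. The result is
$$\mathbb Ew\le CT_0+3/W+C\varepsilon^{-3}\le CT_0.\qquad∎$$

## 5 Expected delay at the intermediate stage

Theorem 3 covers even the least favored packet. We now show that the average cost of keeping order is much smaller than that bound suggests.

Define the *reference switch* to have the same arrivals, offsets and input rule as Brackets. Its ports serve each output first-come first-served, without regard to order, so all of its $2N^2$ queues are work-conserving.

Fix a port $y$ and an output $j$. Let $R(t)$ and $R^*(t)$ be the numbers of packets sent from $y$ to $j$ by frame $t$ in Brackets and in the reference switch, respectively. The reference queue has length
$$Q^*_y(t)=\max_{0\le s\le t}\big(X_y(s,t]-(t-s)\big).\tag{4}$$

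**Theorem 4.** *Let the traffic be $(\varepsilon,\sigma)$-admissible, and let $W\ge CT_1$ and $b\ge5\log_2W$. For every port, output and frame $t$,*
$$\mathbb P\big(R(t)\ge R^*(t-1)\big)\ge1-\frac3{W^2},\qquad\mathbb E\big(R^*(t-1)-R(t)\big)^+\le\frac4W.$$

*Proof.* We have
$$R^*(t-1)-R(t)=Q_y(t)-X_y(t-1,t]-Q_y^*(t-1).$$
This is always at most $Q_y(t)$. We claim that it is at most 0 when the focused chain is valid. The claim is clear if $Q_y(t)=0$. Otherwise Lemma 3 gives $s:=s_{m+1}\le t-1$ and
$$Q_y(t)\le X_y(s,t]-(t-1-s)\le X_y(t-1,t]+Q_y^*(t-1).$$
The first bound now follows from Lemma 7.

If $Q_y(t)>q$, then some packet present at the end of frame $t$ is still present at the end of frame $t+q$. By Lemma 3, $\Lambda(y,t+q)>q$. By Lemma 6, the expectation in the theorem is therefore at most
$$W\cdot\frac3{W^2}+\sum_{q\ge W}e^{-c\varepsilon^3q}\le\frac4W.\qquad∎$$

Summing over $t$ shows that the expected total waiting time in Brackets exceeds that in the reference switch by at most one frame per packet, plus $4/W$ per intermediate queue per frame. For constant rates, this leads to an explicit bound.

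**Theorem 5.** *Let the traffic be Bernoulli, with a constant rate matrix whose row and column sums are at most $1-\varepsilon$, where $0<\varepsilon\le1/2$. Let $W$ and $b$ be as in Theorem 3. Then the total backlog $B(t)$ at the end of frame $t$ satisfies*
$$\limsup_{t\to\infty}\mathbb E\,B(t)\le C\,\frac{N^2\ln^2(1/\varepsilon)}{\varepsilon}.$$

By Little's law, the average delay is then $O(N\varepsilon^{-1}\ln^2(1/\varepsilon))$ slots whenever the average input load is bounded away from zero.

*Proof.* Fix a port $y$. Consider $L$ given frames and one given input or output. Let $Z_L$ count its packets that arrive at the switch in those frames and are assigned to $y$. Apply Lemma 4 with $m=0$, conditionally on the arrivals, and then average over the independent arrivals. This gives
$$\mathbb E\,e^{\theta Z_L}\le e^{\theta(1-\varepsilon/2)L}\qquad(0\le\theta\le\theta_0:=c\varepsilon).\tag{5}$$

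Let $B_{ij}(t)$ count the packets of flow $(i,j)$ that are queued at the input for port $y$, and let $B_i=\sum_jB_{ij}$. Since this queue is work-conserving, (5) gives
$$\mathbb E\,e^{\theta_0B_i(t)}\le\sum_{L\ge0}e^{-\theta_0\varepsilon L/2}\le C\varepsilon^{-2}.$$
Put $\lambda=c\varepsilon/\ln(1/\varepsilon)$, with $c$ small enough that $4\lambda\le\theta_0$ and, by Jensen's inequality, $\mathbb E\,e^{4\lambda B_i(t)}\le2$. In particular, $\mathbb EB_i(t)\le1/\lambda$.

Define
$$\beta_j(t)=\sum_i\mathbb E\big[e^{2\lambda B_{ij}(t)}-1\big].$$
The function $v\mapsto e^{2\lambda v}-1$ is superadditive on $[0,\infty)$, so $\sum_j\beta_j(t)\le N$. Different inputs evolve independently, so
$$\mathbb E\exp\Big(2\lambda\sum_iB_{ij}(t)\Big)\le e^{\beta_j(t)}.\tag{6}$$

We next check that $\beta_j(t)$ converges. The VOQ lengths of an input, together with the port of each flow's next departing packet, form a countable Markov chain. Every state leads to an empty state, and every empty state has a self-loop. All recurrent classes are therefore aperiodic, and the transition probabilities converge. The moment bounds above, taken over all ports, give tightness and uniform integrability. Hence $\beta_j(t)$ has a limit $\beta_j$, and $\sum_j\beta_j\le N$.

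For output $j$ we have $X_y(t-L,t]\le Z_L+\sum_iB_{ij}(t-L)$. By (4), (5), (6) and the Cauchy–Schwarz inequality,
$$\mathbb E\,e^{\lambda Q_y^*(t)}\le\sum_{L=0}^te^{-\lambda\varepsilon L/2}\,e^{\beta_j(t-L)/2}\;\longrightarrow\;\frac{e^{\beta_j/2}}{1-e^{-\lambda\varepsilon/2}},$$
where the limit follows from dominated convergence. Thus
$$\limsup_{t\to\infty}\mathbb EQ_y^*(t)\le\lambda^{-1}\big(\beta_j/2+C\ln(1/\varepsilon)\big).$$
Theorem 4 applies with $\sigma=1$, and gives $\mathbb EQ_y(t)\le\mathbb EQ_y^*(t)+1+4/W$. Summing over all outputs and ports, and adding the input queues, proves the theorem. ∎

## 6 Conclusion

A load-balanced switch can guarantee packet order and full throughput without feedback, resequencing, or waiting for stripes to fill. It is enough for each intermediate port to reproduce the decisions of $\log_2N$ others. For independent arrivals at a fixed load below 1 with burst allowance $O(N)$, polylogarithmic headers bring the expected delay down to the optimal order $N$.

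These results are asymptotic, and we have not simulated the switch. The basic header is short, but the hint window in our analysis grows at least like $\varepsilon^{-3}$ and would be large at practical sizes. It remains open whether linear expected delay can be achieved with headers whose size does not depend on the load.

## References

[1] W. Ding, J. Xu, J. Dai, Y. Song and B. Lin. Sprinklers: A randomized variable-size striping approach to reordering-free load-balanced switching. arXiv:1407.0006, 2014.

[2] C.-S. Chang, D.-S. Lee and Y.-S. Jou. Load balanced Birkhoff–von Neumann switches, part I: One-stage buffering. *Computer Communications*, 2002.

[3] C.-S. Chang, D.-S. Lee and C.-M. Lien. Load balanced Birkhoff–von Neumann switches, part II: Multi-stage buffering. *Computer Communications*, 2002.

[4] I. Keslassy. *The Load-Balanced Router*. PhD thesis, Stanford University, 2004.

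[5] J. J. Jaramillo, F. Milan and R. Srikant. Padded frames: A novel algorithm for stable scheduling in load-balanced switches. *IEEE/ACM Transactions on Networking*, 2008.

[6] B. Lin and I. Keslassy. The concurrent matching switch architecture. *IEEE/ACM Transactions on Networking*, 18(4), 2010.

[7] B. Lin and I. Keslassy. Frame-aggregated concurrent matching switch. *ANCS*, 2007.

[8] B. Hu and K. L. Yeung. Feedback-based scheduling for load-balanced two-stage switches. *IEEE/ACM Transactions on Networking*, 18(4), 2010.

[9] Y. Shen, S. S. Panwar and H. J. Chao. Design and performance analysis of a practical load-balanced switch. *IEEE Transactions on Communications*, 2009.

[10] S. Yang, B. Lin, P. Tune and J. Xu. A simple re-sequencing load-balanced switch based on analytical packet reordering bounds. *INFOCOM*, 2017.

[11] S. Yang, B. Lin and J. Xu. Safe randomized load-balanced switching by diffusing extra loads. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 2017.

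[12] O. T. Sule, R. Rojas-Cessa, Z. Dong and C.-B. Lin. A split-central-buffered load-balancing Clos-network switch with in-order forwarding. arXiv:1812.11650, 2018.

[13] T. Ameen and W. Wang. Approaching optimal scaling of queue size for an input-queued switch. arXiv:2610.37521, 2026.

[14] P. M. Fenwick. A new data structure for cumulative frequency tables. *Software: Practice and Experience*, 1994.

[15] I. Keslassy and N. McKeown. Maintaining packet order in two-stage switches. *INFOCOM*, 2002.
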